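# Sharp Moment Thresholds for Maximum Likelihood Mutual Information with Gaussian Kernels at All Samples

Claude

*Autonomous unpublished manuscript*

**Abstract**—Maximum Likelihood Mutual Information (MLMI) fits a non-negative kernel model to a density ratio and normalizes it by a U-statistic. Its convergence theory does not cover Gaussian kernels centered at the samples when the data are unbounded or the width shrinks. We determine how far consistency extends when every sample is a center. Consider laws on $\mathbb R^{d_X}\times\mathbb R^{d_Y}$ with a density, finite mutual information and a finite logarithmic moment. For widths that shrink slowly enough, the error of MLMI equals an explicit nearest-neighbor statistic plus a term vanishing in $L^1$. Some deterministic width sequence is consistent for all such laws with a finite $a$-th moment if and only if $a>a_*$. Here $a_*=2$ if the ratio is unrestricted or square integrable, and $a_*=2/\big(1+\sqrt{(1+2/d_X)(1+2/d_Y)}\big)$ if it is bounded. For the bivariate Cauchy law, no deterministic width sequence is consistent. Restoring the diagonal of the U-statistic removes the nearest-neighbor term.

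## I. INTRODUCTION

The mutual information (MI) of a pair $Z=(X,Y)$ with a joint density is

$$I:=E\log w(Z),\qquad w(x,y):=\frac{p_{XY}(x,y)}{p_X(x)p_Y(y)}.$$

Suzuki, Sugiyama and Tanaka [1] estimate $I$ by fitting $w$ with a non-negative combination of basis functions (see also [2]). Their non-parametric analysis assumes that $w$ is bounded (Assumption 1) and that every basis function has integral at least $\epsilon>0$ under $p_Xp_Y$ (Assumption 2). For practical use, they recommend Gaussian kernels centered at the samples. These kernels violate Assumption 2 if the support is unbounded or the width tends to zero.

In this paper, we ask how far the two assumptions can be relaxed for this model. The answer depends on the omission of the pairs $(x_i,y_i)$ from the normalization. A kernel whose center is isolated in both coordinates costs almost nothing in the constraint, so the likelihood rewards it heavily. We compute this reward and find the exact moment condition under which it can be made negligible. The failure occurs for familiar laws. The bivariate Cauchy law has $I=\log(8\pi)-3\approx0.22$, yet at any fixed width MLMI is of order $n$.

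## II. THE MI ESTIMATOR

**Formulation:** Let $z_i=(x_i,y_i)$, $i=1,\dots,n$, $n\ge3$, be i.i.d. from a law $P$ with a Lebesgue density on $\mathbb R^d$, where $d=d_X+d_Y$ and $d_X,d_Y\geq 1$. Let $Q:=P_X\times P_Y$. For a width $\sigma=\sigma_n>0$, put $K(t):=\exp(-|t|^2/(2\sigma^2))$ in any dimension, and $K_{il}:=K(z_i-z_l)$. Widths are deterministic unless stated otherwise.

MLMI maximizes $\frac1n\sum_i\log g(z_i)$ over $g(z)=\sum_{l=1}^n\alpha_lK(z-z_l)$ with $\alpha_l\ge0$, subject to

$$\frac1{n(n-1)}\sum_{i\ne j}g(x_i,y_j)=1. \tag{1}$$

We call such a $g$ *feasible*. The maximum value is the estimate $\widehat I_n$. *Consistency* means that $\widehat I_n\to I$ in probability.

**Two Normalizations:** Define

$$u_l:=\frac1{n(n-1)}\sum_{i\ne j}K(x_i-x_l)K(y_j-y_l),\qquad v_l:=\frac1{n^2}\sum_{i,j}K(x_i-x_l)K(y_j-y_l).$$

With $\pi_l=\alpha_lu_l$ ranging over probability vectors,

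$$\widehat I_n=\max_\pi\frac1n\sum_i\log\sum_l\pi_l\frac{K_{il}}{u_l}.$$

Let $\widetilde I_n$ be the same maximum with $v_l$ in place of $u_l$. This is MLMI with the diagonal restored in (1).

**Marginal Gaps:** Put

$$m_i:=\min_{j\ne i}\min\{|x_i-x_j|,\,|y_i-y_j|\},\qquad T_n:=\frac1n\sum_im_i^2,\qquad M_n:=\max_im_i.$$

The gap $m_i$ is large only when both $x_i$ and $y_i$ are isolated.

## III. CONDITIONS FOR CONSISTENCY

**Individual Laws:** We use the width condition

$$\sigma_n\to0,\qquad n\sigma_n^d/(\log n)^{d/2}\to\infty. \tag{W}$$

The first theorem needs no smoothness and no bound on $w$.

*Theorem 1:* If $I<\infty$, $E\log(1+|Z|)<\infty$ and (W) holds, then

$$E\Big|\widehat I_n-I-\frac{T_n}{2\sigma_n^2}\Big|\to0\qquad\text{and}\qquad E|\widetilde I_n-I|\to0.$$

Under these assumptions, MLMI is therefore consistent if and only if $T_n=o_p(\sigma_n^2)$, whereas $\widetilde I_n$ is always consistent. The logarithm cannot be replaced by a smaller power of it.

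*Theorem 2:* Let $0<r<1$ and $\sigma_n=n^{-\beta}$ with $\beta>0$. There are independent $X$ and $Y$ with densities such that $E\log^r(1+|Z|)<\infty$ and $\widetilde I_n\to\infty$ in probability.

**Moment Classes:** For $a>0$ and $1\le q\le\infty$, let $\mathcal P(a,q)$ be the class of laws with a density such that

$$I<\infty,\qquad E|Z|^a<\infty,\qquad w\in L^q(Q).$$

The last condition is vacuous for $q=1$ and is Assumption 1 of [1] for $q=\infty$. Let $s:=0$ for $q\le2$, $s:=(q-2)/(q-1)$ for $2<q<\infty$, and $s:=1$ for $q=\infty$. Define

$$\mu:=\frac{d_X}{a+d_X}+\frac{d_Y}{a+d_Y},\qquad\theta:=\frac1a\Big(1-\frac s\mu\Big).$$

*Theorem 3:* If MLMI is consistent for every law in $\mathcal P(a,q)$, then $\sigma_n\to0$, $n\sigma_n^d\to\infty$, and

$$\liminf_{n\to\infty}\ \sigma_n\,n^{1/2-\theta}>0. \tag{2}$$

Conversely, (W) and (2) imply consistency for every law in $\mathcal P(a,q)$.

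The tail condition (2) is the same in both directions. The two directions differ only by the logarithm in (W), which has no effect on the following corollaries.

*Corollary 1:* The widths $\sigma_n=n^{-\beta}$ are consistent throughout $\mathcal P(a,q)$ if and only if $0<\beta<1/d$ and $\beta\le1/2-\theta$.

*Corollary 2:* Some width sequence is consistent throughout $\mathcal P(a,q)$ if and only if $a>a_*$, where $a_*$ is the unique solution of $\theta=1/2$. In particular,

$$a_*=2\quad(q\le2),\qquad a_*=\frac2{1+\sqrt{(1+2/d_X)(1+2/d_Y)}}\quad(q=\infty).$$

For scalar $X,Y$ and $2\le q<\infty$, $a_*=q/(2q-3)$.

Thus square integrability of $w$ does not lower the threshold at all. Boundedness lowers it below one, but does not remove it. For $q=\infty$, the counterexample that we construct for (2) can be taken with independent $X$ and $Y$.

## IV. MODEL SELECTION

We next examine whether tuning can avoid the failure for a given law.

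**Kernel Width:** The Student law with $\nu>0$ degrees of freedom has density proportional to $(1+|z|^2/\nu)^{-(\nu+d)/2}$, and $0<I<\infty$. The Cauchy law is the case $\nu=1$.

*Theorem 4:* Let $P$ be this law.

(a) Under (W), MLMI is consistent if and only if $\sigma_nn^{1/2-1/\nu}\to\infty$.

(b) If $\nu<2$, no deterministic width sequence is consistent.

(c) If $\nu<2$ and the widths, possibly data-dependent, are bounded above by a constant, then $n^{1-2/\nu}\sigma_n^2\widehat I_n$ is bounded away from $0$ and $\infty$ in probability. In particular, $\widehat I_n\to+\infty$ in probability.

Part (c) covers cross validation over any fixed bounded set of widths.

**Number of Centers:** The experiments of [1] use at most 200 randomly chosen centers. Subsampling the centers can make the estimate diverge in the opposite direction, even when $w\equiv1$.

*Theorem 5:* Let $X$ be Student with $\nu<2$, and let $Y$ be independent of $X$ and uniform on the unit cube. Suppose that the widths are bounded and that the centers are a uniformly random subset of the samples of size $1\le b_n\le n/2$. Then the resulting MLMI estimate satisfies $\liminf_n\Pr(\widehat I_n<-R)\ge1/2$ for every $R$.

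## V. RELATION TO EXISTING RESULTS

**Density Ratio Methods:** The convergence theorems for MLMI [1], for its two-sample predecessor [3], and for the convex risk estimator of [4] impose envelope, entropy or norm conditions on the model. They do not apply to the unrestricted, shrinking, data-centered model studied here, and our examples do not contradict them. We know of no earlier necessary and sufficient tail condition for MLMI.

**Likelihood Cross Validation:** The closest precedent for the mechanism is the failure of leave-one-out kernel likelihoods under heavy tails. It was found by Schuster and Gregory [5] and analyzed in [6], [7]. There, omitting a point from its own density estimate lets extreme spacings govern the selected width. Here the spacings enter the MI estimate itself, with a positive sign, and both marginals must be sparse at the same sample. This joint requirement produces the dependence on $q$, $d_X$ and $d_Y$.

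**Nearest Neighbor and Histogram Methods:** Devroye and Györfi [8] showed that, when the entropy is finite, the Kozachenko–Leonenko estimator is $L^1$-consistent exactly when a logarithmic moment exists. Theorems 1 and 2 place $\widetilde I_n$ on the same logarithmic scale, while Corollary 2 places MLMI on a polynomial one. Rates for nearest-neighbor estimators under smoothness and heavy tails appear in [9]. Student laws are known empirically to be hard for several other MI estimators [10].

Lemma 3 below is in the spirit of classical work on histogram entropy estimates [11]. The one-marginal covering bound in Lemma 5 is a standard nearest-neighbor device. See [12] for moment conditions on sums of ordinary nearest-neighbor distances.

## VI. PROOFS

Constants $c,C>0$ do not depend on $n$ and may change between lines. Write

$$e_i:=\frac{m_i^2}{2\sigma^2},\qquad\widetilde g_i:=\frac1n\sum_l\frac{K_{il}}{v_l}.$$

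### A. Deterministic bounds

*Lemma 1:* The following hold for every sample and every $\sigma$.

(a) For $i\ne l$, $K_{il}/u_l\le n^2\sqrt{K_{il}}$. Every feasible $g$ satisfies $\log g(z_i)\le2\log n+e_i$.

(b) The feasible $g$ with $\pi_l\equiv1/n$ satisfies $g(z_i)\ge(1-1/n)\widetilde g_i$ and $g(z_i)\ge1/(nu_i)\ge e^{e_i}/n$.

(c) With $C$ depending only on $d$, we have $\frac1n\sum_i1/\widetilde g_i\le C$ and

$$\widehat I_n\ge\frac{M_n^2}{2n\sigma^2}-C. \tag{3}$$

*Proof:* For $i\ne l$, the terms $(i,l)$ and $(l,i)$ in $u_l$ give

$$n^2u_l\ge K(x_i-x_l)+K(y_i-y_l)\ge\sqrt{K_{il}}.$$

The first inequality also gives $n^2u_l\ge e^{-e_l}$. Hence $K_{il}/u_l\le n^2e^{e_i}$ for every $l$, which proves (a).

Every term of $u_l$ has an index different from $l$, so $u_l\le e^{-e_l}$. Also $(1-1/n)u_l\le v_l$. This proves (b).

For (c), let $v(z):=n^{-2}\sum_{i,j}K((x_i,y_j)-z)$, so that $v_l=v(z_l)$. Partition $\mathbb R^d$ into cubes $S$ of side $\sigma$, with sample counts $n_S$. For $z_i\in S$, we have $\widetilde g_i\ge e^{-d/2}n_S/(n\sup_Sv)$. Therefore

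$$\frac1n\sum_i\frac1{\widetilde g_i}\le e^{d/2}\sum_S\sup_Sv\le e^{d/2}\sup_{z'}\sum_S\sup_{z\in S}K(z'-z)\le C.$$

Finally, take $g$ from (b). Use $\log g(z_i)\ge e_i-\log n$ at an index attaining $M_n$, and $\log g(z_i)\ge-1/g(z_i)\ge-2/\widetilde g_i$ elsewhere. This gives (3). ∎

Now partition $\mathbb R^{d_X}$ and $\mathbb R^{d_Y}$ into grid cubes $A$ and $B$ of side $h$. Let $n_A,n_B,n_S$ be the sample counts of $A$, $B$ and the cell $S=A\times B$. Let $N_h$ be the number of occupied cubes $A$, and let

$$J_h:=\sum_S\frac{n_S}n\log\frac{n\,n_S}{n_An_B}\ge0$$

be the histogram estimate of MI. Call an occupied cell, and its sample, *lonely* if $n_A=n_B=1$. There are $L\le N_h$ lonely cells.

*Lemma 2:* Put $\delta:=\sqrt d\,h/\sigma$ and $\xi:=\delta\sqrt{12\log n}+\delta^2/2$. Then

$$\max\Big\{\widehat I_n-\frac{T_n}{2\sigma^2},\ \widetilde I_n\Big\}\le J_h+e^\xi-1+\frac{6N_h\log n}n.$$

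*Proof:* Let $g$ be feasible and $z_i\in S$. By Lemma 1(a), centers farther than $\sigma\sqrt{12\log n}$ from $z_i$ contribute at most $1/n$ in total to $g(z_i)$. Every other center satisfies $K_{il}\le e^\xi K(z-z_l)$ for all $z\in S$. Thus

$$g(z_i)\le G_S:=e^\xi\inf_Sg+1/n.$$

The fraction of off-diagonal pairs in $S$ is $\hat q_S:=(n_An_B-n_S)/(n(n-1))$. So (1) gives $\sum_S\hat q_SG_S\le e^\xi+1/n$.

If $S$ is occupied and not lonely, then $n_S\le\min(n_A,n_B)$ and $\max(n_A,n_B)\ge2$. Hence

$$\hat q_S\ge\frac{n_An_B}{n^2}\Big(1-\frac1{\max(n_A,n_B)}\Big)\ge\frac{n_An_B}{n^2}e^{-2/n_A}.$$

With $\hat p_S:=n_S/n$, the inequality $\log t\le t-1$ gives

$$\hat p_S\log G_S\le\hat p_S\log(\hat p_S/\hat q_S)+\hat q_SG_S-\hat p_S. \tag{4}$$

Sum (4) over these cells. Lonely cells contribute positive terms to $J_h$, and $\sum_S\hat p_S/n_A=N_h/n$. The sum is therefore at most

$$J_h+2N_h/n+e^\xi+1/n-(1-L/n).$$

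By Lemma 1(a), the lonely samples add at most $2L(\log n)/n+T_n/(2\sigma^2)$ to the objective. This proves the bound for $\widehat I_n$.

For $\widetilde I_n$, the inequality $v_l\ge n^{-2}$ again gives $g(z_i)\le G_S$. Sum (4) over all occupied cells, now with $\hat q_S=n_An_B/n^2$. ∎

### B. Proofs of Theorems 1 and 2

Let $I_h$ be the MI of the quantized pair. By data processing, $I_h\le I$. When $I<\infty$, equality requires $w$ to be $Q$-a.e. constant on each cell.

*Lemma 3:* If $E\log(1+|Z|)<\infty$, $h\le1$ and $nh^d\to\infty$, then $EN_h=o(n/\log n)$ and $EJ_h\le I_h+o(1)$.

*Proof:* For every $R$,

$$EN_h\le n\Pr(|X|>R)+(2R/h+2)^{d_X}.$$

Take $R=n^{1/(2d^2)}$. The first term is $o(n/\log n)$ by the logarithmic moment, and the second is $O(n^{1-1/(2d)})$.

Next, $J_h\le\sum_S\hat p_S\log(\hat p_S/Q(S))$, because the difference is a sum of two Kullback–Leibler divergences. Now let $S$ be the cell containing $z_1$. Since $E[\hat p_S\mid z_1]\le P(S)+1/n$, exchangeability and Jensen's inequality give

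$$EJ_h\le I_h+E\log\Big(1+\frac1{nP(S)}\Big).$$

Let $\Gamma$ be the law with density proportional to $(1+|z|)^{-d-1}$. For $\varepsilon>0$,

$$1+\frac1{nP(S)}\le\Big(1+\varepsilon\frac{\Gamma(S)}{P(S)}\Big)\Big(1+\frac1{\varepsilon n\Gamma(S)}\Big).$$

The logarithm of the first factor has mean at most $\varepsilon$. Since $\Gamma(S)\ge ch^d(1+|z_1|)^{-d-1}$, the logarithm of the second has mean $o(1)$ by dominated convergence. Let $\varepsilon\to0$. ∎

*Lemma 4:* If $I<\infty$, $\sigma\to0$ and $n\sigma^d\to\infty$, then $E(\log w(z_1)-\log\widetilde g_1)_+\to0$.

*Proof:* The function $\log w$ is $P$-integrable, because $I<\infty$ and $E[1/w]\le1$. Lemma 1(c) gives $E[1/\widetilde g_1]\le C$. The variables in the statement are thus uniformly integrable, and it suffices to prove convergence in probability.

Condition on $z_1=z=(x,y)$. For $P$-a.e. $z$, the points $z,x,y$ are Lebesgue points of $p_{XY},p_X,p_Y$ at which these densities are positive. At a Lebesgue point $x$ of $f\in L^1(\mathbb R^k)$, one has [13, Ch. I, §1]

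$$\sigma^{-k}\int e^{-|t-x|^2/(4\sigma^2)}|f(t)-f(x)|\,dt\to0. \tag{5}$$

Fix $R,\varepsilon>0$. Put $\kappa_X:=(2\pi\sigma^2)^{d_X/2}$, define $\kappa_Y$ likewise, and let $\kappa:=\kappa_X\kappa_Y$.

For $l\ge2$, condition also on a value of $z_l$ with $|z_l-z|\le R\sigma$. Then $K(t-x_l)\le e^{R^2/2}e^{-|t-x|^2/(4\sigma^2)}$. By (5), the variable $(n\kappa_X)^{-1}\sum_iK(x_i-x_l)$ has conditional mean $p_X(x)+o(1)$ and variance $O(1/(n\kappa_X))$, uniformly in such $z_l$. The same holds for $y$. Hence the event

$$v_l>(1+\varepsilon)\kappa\,p_X(x)p_Y(y) \tag{6}$$

has uniformly vanishing conditional probability.

Given $z_1=z$ alone, (5) and Chebyshev's inequality yield

$$\frac1{n\kappa}\sum_{l\ge2}K_{1l}\,\mathbf 1\{|z_l-z|\le R\sigma\}\to p_{XY}(z)\Pr(|\mathcal N|\le R)$$

in probability, where $\mathcal N$ is standard normal in $\mathbb R^d$. The indices satisfying (6) contribute a part with mean $o(1)$. Discarding them gives

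$$\widetilde g_1\ge\frac{\Pr(|\mathcal N|\le R)}{1+\varepsilon}\,w(z)-o_p(1).$$

Let $R\to\infty$ and $\varepsilon\to0$. ∎

*Proof of Theorem 1:* Let $h$ be the geometric mean of $n^{-1/d}$ and $\sigma/\sqrt{\log n}$. By (W), $h\to0$, $nh^d\to\infty$ and $\xi\to0$. Put $D_n:=\widehat I_n-T_n/(2\sigma^2)$. Lemmas 2 and 3 give $\limsup ED_n\le I$.

For a lower bound, take $g$ from Lemma 1(b). At a lonely sample, $\log g(z_i)-e_i\ge-\log n$. At any other sample, $m_i\le\sqrt d\,h$, so

$$\log g(z_i)-e_i\ge\log\widetilde g_i+\log(1-1/n)-\delta^2/2.$$

Consequently,

$$D_n\ge\frac1n\sum_i\log w(z_i)-\frac1n\sum_i\big(\log w(z_i)-\log\widetilde g_i\big)_+-\frac1n\sum_{i\text{ lonely}}\big(\log n+|\log w(z_i)|\big)-o(1).$$

The first average tends to $I$ in $L^1$. The second tends to zero in $L^1$ by Lemma 4. So does the third, because $\log w$ is integrable and $\Pr(z_1\text{ is lonely})\le EN_h/n=o(1/\log n)$.

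Thus $E(I-D_n)_+\to0$. Together with $\limsup ED_n\le I$, this gives $E|D_n-I|\to0$. The same argument applies to $\widetilde I_n$, using $\widetilde I_n\ge\frac1n\sum_i\log\widetilde g_i$. ∎

*Proof of Theorem 2:* Fix $r<r'<1$. Let $X$ have density proportional to $|x|^{-d_X}(\log|x|)^{-1-r'}$ on $|x|\ge e$. Let $Y$ be independent of $X$ and uniform on the unit cube. Then $\Pr(|X|>R)=(\log R)^{-r'}$ for $R\ge e$, so the required moment is finite.

Let $H:=\{i:|x_i|>n^2\}$. With probability tending to one, $|H|\ge cn(\log n)^{-r'}$. For $i\in H$, the density of $X$ is $O(n^{-2})$ within distance $n^2/2$ of $x_i$. Hence $E[\sum_jK(x_j-x_i)\mid x_i]\le2$ for large $n$. By independence,

$$E[nv_i\mid x_i]\le2(1/n+\kappa_Y)\le Cn^{-\beta'},\qquad\beta':=\min(1,\beta).$$

By Markov's inequality, the average of $nv_i$ over $H$ is at most $n^{-\beta'/2}$ with probability tending to one.

On $H$, use $\widetilde g_i\ge1/(nv_i)$ and Jensen's inequality. Off $H$, use $\log\widetilde g_i\ge-1/\widetilde g_i$ and Lemma 1(c). With probability tending to one, we obtain

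$$\widetilde I_n\ge\frac{\beta'|H|\log n}{2n}-C\ge c(\log n)^{1-r'}-C.\qquad∎$$

### C. The size of the gaps

Write $F_X(x,t):=\Pr(|X-x|\le t)$ and $\psi_X(t):=(nt^{d_X})^{-a/(a+d_X)}$, with the same notation for $Y$. Put $\lambda:=1/(2-s)$ and $\gamma:=\lambda a\mu$. Direct calculation gives $\theta\le1/a$ and

$$(\psi_X(t)\psi_Y(t))^\lambda=\frac1n\Big(\frac{n^\theta}t\Big)^\gamma,\qquad\psi_X(n^{1/a})=\psi_Y(n^{1/a})=\frac1n. \tag{7}$$

*Lemma 5:* Suppose that $\Pr(|Z|>R)=O(R^{-a})$ and $w\in L^q(Q)$.

(a) If $\gamma<2$, then $T_n=O_p(n^{2\theta-1})$. If also $\theta>0$ and $E|Z|^a<\infty$, then $T_n=o_p(n^{2\theta-1})$.

(b) If $\gamma\ge2$ and $n^{-1/d}\le\sigma_n\le1$, then $T_n=o_p(\sigma_n^2)$.

*Proof:* Let $f_X:=\exp(-nF_X(X,t)/4)$, and define $f_Y$ likewise. Conditioning on $z_1$ gives

$$\Pr(m_1>t)\le Ee^{-(n-1)\max\{F_X(X,t),F_Y(Y,t)\}}\le E[f_Xf_Y]\le C(Ef_X\,Ef_Y)^\lambda.$$

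For $q\le2$, the last step is the Cauchy–Schwarz inequality under $P$. For $q>2$, it is Hölder's inequality under $Q$, with exponents $q$ and $1/\lambda$. Both cases use $f_X,f_Y\le1$.

Cover $\{|x|\le R\}$ by at most $C(1+(R/t)^{d_X})$ disjoint cubes of diameter $t$. A cube of mass $p$ contributes at most $pe^{-np/4}\le2/n$ to $Ef_X$. Taking $R=\varepsilon\psi_X(t)^{-1/a}$ yields

$$Ef_X\le\Pr\big(|X|>\varepsilon\psi_X(t)^{-1/a}\big)+C\varepsilon^{d_X}\psi_X(t)+C/n. \tag{8}$$

Set $\varepsilon=1$ and use (7). For each fixed $r\ge1$,

$$\Pr(m_1>t)\le\frac{C_r}n\Big(\frac{n^\theta}t\Big)^\gamma\qquad(0<t\le rn^{1/a}). \tag{9}$$

We claim that $M_n=O_p(n^\theta)$, and that $M_n=o_p(n^\theta)$ if $\theta>0$ and $E|Z|^a<\infty$. For $\theta=1/a$, both claims follow from $M_n\le2\max_i|z_i|$.

For $\theta<1/a$, the first claim follows from (9) and a union bound. For the second, take $t=\rho n^\theta$ with $\rho>0$ fixed. Then $\psi_X(t)\to0$ and $n\psi_X(t)\to\infty$. Since $\Pr(|X|>R)=o(R^{-a})$, letting $n\to\infty$ and then $\varepsilon\to0$ in (8) gives $Ef_X=o(\psi_X(t))$. Hence $n\Pr(m_1>t)\to0$, which proves the claim.

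If $\gamma<2$, integrating (9) gives, for $\rho\le r$,

$$E\big[m_1^2\mathbf 1\{m_1\le\rho n^\theta\}\big]\le C_r\,\rho^{2-\gamma}n^{2\theta-1}.$$

Markov's inequality and the claim prove (a), with $\rho$ large for the first assertion and small for the second.

If $\gamma\ge2$, then $t^{2-\gamma}$ is non-increasing. Integrating (9) from $\varepsilon\sigma$ gives, for large $n$,

$$\sigma^{-2}E\big[m_1^2\mathbf 1\{m_1\le rn^{1/a}\}\big]\le\varepsilon^2+C_{r,\varepsilon}\,(\psi_X(\sigma)\psi_Y(\sigma))^\lambda\log n.$$

The last term vanishes because $n\sigma^{d_X}$ and $n\sigma^{d_Y}$ are at least $n^{1/d}$. Since $\varepsilon$ is arbitrary and $M_n=O_p(n^{1/a})$, part (b) follows. ∎

*Lemma 6:* If $P(U)\le1/2$, then

$$\Pr(M_n>t)\ge\big(1-e^{-nP(U)}\big)\Big(1-2n\sup_{(x,y)\in U}\{F_X(x,t)+F_Y(y,t)\}\Big).$$

*Proof:* Some sample lies in $U$ with probability at least $1-e^{-nP(U)}$. Condition on the first such index $\tau$ and on $z_\tau$. Each other sample has law $P$ or $P(\cdot\mid U^c)\le2P$. A union bound for the event $m_\tau\le t$ finishes the proof. ∎

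### D. Proof of Theorem 3 and its corollaries

*Sufficiency.* By Theorem 1, we need $T_n=o_p(\sigma^2)$. For $\gamma\ge2$, this is Lemma 5(b). For $\gamma<2$ and $\theta>0$, it follows from Lemma 5(a) and (2). For $\gamma<2$ and $\theta\le0$, we have $T_n=O_p(1/n)$, while $n\sigma^2\ge n\sigma^d\to\infty$.

*Necessity of $\sigma_n\to0$.* Suppose that $\sigma_n\ge\sigma_0>0$ along a subsequence. Take a compactly supported density with bounded $w$ and $I>0$, and rescale it into a cube of diameter $\varepsilon$. Rescaling preserves $I$ and the bound on $w$. Along the subsequence, every $u_l$ is at least $e^{-\varepsilon^2/(2\sigma_0^2)}$. Hence $\widehat I_n\le\varepsilon^2/(2\sigma_0^2)<I$ for small $\varepsilon$.

*Necessity of $n\sigma_n^d\to\infty$.* Suppose that $n\sigma_n^d$ is bounded along a subsequence. Let $P$ be uniform on $[0,R]^d$, so that $I=0$. Lemma 1(b) and Jensen's inequality give $\widehat I_n\ge-\log\sum_lu_l$. Moreover,

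$$E\sum_lu_l\le n\kappa R^{-d}+\kappa_XR^{-d_X}+\kappa_YR^{-d_Y}.$$

For large $R$, this is at most $1/10$ along the subsequence. Then $\Pr(\widehat I_n\ge\log2)\ge4/5$.

*Necessity of (2).* If $\theta\le0$, then (2) follows from $n\sigma_n^d\to\infty$ and $d\ge2$. Suppose that $\theta>0$ and (2) fails. We may assume $q\ge2$, because for $q<2$ the class contains $\mathcal P(a,2)$ and has the same $\theta$.

For a subsequence $n_j$, $j\ge1$, put

$$p_j:=\psi_X(n_j^\theta),\qquad p_j':=\psi_Y(n_j^\theta),$$

where $\psi_X$ and $\psi_Y$ are taken at $n=n_j$. By (7), $p_j,p'_j\ge1/n_j$ and $p_jp_j'=n_j^{s-2}$. Both tend to zero as $n_j\to\infty$. Put also

$$r_j:=(4^jp_j)^{-1/a},\qquad r_j':=(4^jp_j')^{-1/a},\qquad t_j:=4^{-j-j/a}n_j^\theta,$$

and $r_0=r_0'=1$. Since (2) fails, we can choose $n_j$ successively so that

$$r_j\ge4r_{j-1},\qquad r_j'\ge4r_{j-1}',\qquad2^j(p_j+p_j')\le8^{-j},\qquad t_j\ge j\sqrt{n_j}\,\sigma_{n_j}.$$

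Let $A_0:=[0,1]^{d_X}$, $B_0:=[0,1]^{d_Y}$, $A_j:=[r_j,2r_j]^{d_X}$ and $B_j:=[r_j',2r_j']^{d_Y}$. Define $P$ to be uniform within each of the following boxes, with masses

$$P(A_j\times B_0)=2^jp_j,\qquad P(A_0\times B_j)=2^jp_j',\qquad P(A_j\times B_j)=j/n_j.$$

The remaining mass, which is at least $1/2$, is spread uniformly on $A_0\times B_0$.

We check that $P\in\mathcal P(a,q)$. We have $2^jp_j\le P_X(A_j)\le2^{j+1}p_j$, and similarly for $Y$. Thus $E|Z|^a\le C+C\sum_j2^{-j}<\infty$. On $A_j\times B_j$ with $j\ge1$, we have $w\le j4^{-j}n_j^{1-s}$, and elsewhere $w\le2$. For $q=\infty$, this gives $w\le2$. For finite $q$, we have $1-s=1/(q-1)$, so

$$\int w^q\,dQ=Ew^{q-1}\le2^{q-1}+\sum_jj\,(j4^{-j})^{q-1}<\infty.$$

In both cases $I<\infty$.

The definition of $p_j$ gives $t_j/r_j=4^{-j}(n_jp_j)^{-1/d_X}\le1/4$. A ball of radius $t_j$ centered at $x\in A_j$ therefore meets no other $A_k$, and

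$$n_jF_X(x,t_j)\le n_j2^{j+1}p_j(2t_j/r_j)^{d_X}\le2^{2-j}.$$

The same holds for $Y$. Lemma 6 with $U=A_j\times B_j$ gives $\Pr(M_{n_j}>t_j)\to1$. By (3), $\widehat I_{n_j}\ge j^2/2-C$ with probability tending to one, so MLMI is inconsistent.

If $q=\infty$, the product of the two marginals gives $U$ mass at least $4^j/n_j$. The same argument then applies to this independent pair. ∎

*Proof of the corollaries:* Corollary 1 is immediate. For Corollary 2, the conditions $\sigma_n\to0$ and (2) are incompatible when $\theta\ge1/2$. When $\theta<1/2$, any small $\beta>0$ works in Corollary 1.

The factor $1-s/\mu$ is non-increasing in $a$ and tends to $1-s/2>0$ as $a\to0$. Hence $\theta$ tends to infinity as $a\to0$, is strictly decreasing while positive, and is at most $1/a$. It therefore crosses $1/2$ exactly once.

For $s=0$, the crossing is at $a=2$. For $s=1$, it solves

$$(d+2)a^2+2d_Xd_Y\,a-2d_Xd_Y=0.$$

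For $d_X=d_Y=1$, it is at $a=(2-s)/(1+s)$. These give the stated values. ∎

### E. Proofs of Theorems 4 and 5

*Proof of Theorem 4:* The marginals of a Student law are Student with the same $\nu$. Hence $p_X(x)\le C|x|^{-\nu-d_X}$, and similarly for $Y$. For $R\ge1$,

$$\Pr(|Z|>R)\le CR^{-\nu},\qquad\Pr(|X|>R,\ |Y|>R)\ge cR^{-\nu}.$$

The ratio $w$ is continuous and non-constant, and $|\log w(z)|\le C+C\log(1+|z|)$. Thus $I_h<I<\infty$ for every $h$.

Apply Lemma 6 with $U=\{|x|>\rho n^{1/\nu},\,|y|>\rho n^{1/\nu}\}$. For fixed $\rho>0$ and $0<\varepsilon\le1/2$,

$$\liminf_n\Pr\big(M_n>\varepsilon\rho n^{1/\nu}\big)\ge\big(1-e^{-c\rho^{-\nu}}\big)\big(1-C\varepsilon\rho^{-\nu}\big). \tag{10}$$

Taking $\varepsilon=1/2$ and $\rho$ large shows that $M_n/n^{1/\nu}$ exceeds any given constant with probability bounded away from zero. By (3), consistency therefore forces

$$\sigma_nn^{1/2-1/\nu}\to\infty, \tag{11}$$

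whether or not (W) holds. Conversely, under (W) and (11), Lemma 5 with $a=\nu$ and $q=1$ gives $T_n=o_p(\sigma_n^2)$. Theorem 1 then proves (a).

Now let $\nu<2$. Then $\gamma<\nu<2$, so $T_n=O_p(n^{2/\nu-1})$. If MLMI were consistent, (11) would give $T_n/\sigma_n^2\to0$ in probability and $\sigma_n/\sqrt{\log n}\to\infty$. Lemmas 2 and 3 with $h=1$ would give $J_1\ge I-o_p(1)$. Since $J_1\ge0$, this implies $\liminf EJ_1\ge I$. But Lemma 3 gives $\limsup EJ_1\le I_1<I$. This contradiction proves (b).

Taking first $\rho$ and then $\varepsilon$ small in (10) shows that $M_n/n^{1/\nu}$ is bounded away from zero in probability. Lemma 1 gives, simultaneously for all $\sigma$,

$$\frac{M_n^2}{2n}-C\sigma^2\le\sigma^2\widehat I_n\le\frac{T_n}2+2\sigma^2\log n.$$

This proves (c). ∎

*Proof of Theorem 5:* Apply the argument for (10) to the $x$-coordinates alone. With probability tending to one, some $x_\tau$ is at distance at least $n^{1/\nu}/\log n$ from all other $x_j$. Given the data, $z_\tau$ is not a center with probability at least $1/2$.

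In that case, Lemma 1(a) gives $\log g(z_\tau)\le2\log n-n^{2/\nu}/(4\sigma^2\log^2n)$ for every feasible $g$. Since $Y$ lies in the unit cube, every $m_i^2$ is at most $d$. Applying Lemma 1(a) to the other samples yields

$$\widehat I_n\le2\log n+\frac1{\sigma^2}\Big(\frac d2-\frac{n^{2/\nu-1}}{4\log^2n}\Big).$$

For bounded widths, the right side tends to $-\infty$. ∎

## VII. CONCLUSIONS

With Gaussian kernels at all samples and suitable widths, consistency of MLMI survives without Assumptions 1 and 2 of [1]. On the classes $\mathcal P(a,q)$, this is possible exactly when $a>a_*$. The polynomial moment requirement comes from the omitted diagonal. Once the diagonal is restored, a density, finite MI and a logarithmic moment suffice under (W). We have not determined whether the logarithmic factor in (W) can be removed, nor analyzed cross validation over unbounded sets of widths.
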